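# ON THE SUFFICIENCY OF THE NONSMOOTH MAXIMUM PRINCIPLE IN CONVEX DYNAMIC VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Our subject is the maximum principle for vector optimal control problems with linear dynamics and nonsmooth convex costs. Vectors are compared as in Shao [12]: $y\le z$ is meant componentwise, $y<z$ means $y\le z$ and $y\ne z$, and $y\ll z$ means that every component inequality is strict.

For differentiable convex data the maximum principle is sufficient for optimality [7]. De Pinho and Vinter [9] found that Clarke's nonsmooth version [3] is not, and replaced it by an Euler–Lagrange inclusion. Shao [12] carried this remedy over to vector problems. Later work [2], [4], [8] also proceeds by changing the necessary conditions.

We keep the principle as it is, and ask whether its failure belongs to the problem or only to the way the problem is written. The adjoint inclusion is formed with the control frozen, so it changes under a substitution $u=\varphi(x,a)$. This dependence on feedback is familiar from Kaśkosz and Łojasiewicz [6] (see also [1]). *Can the control variable be chosen, once for all processes, so that the maximum principle becomes sufficient?* We know of no earlier treatment of this question. We answer it for integrands that are time-independent convex functions plus time-dependent linear terms, with a constant convex control set.

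- When the drift, the linear terms and the endpoint data are allowed to vary, we give exact criteria for sufficiency in the given control variable (Theorem 1) and in some representation of the problem (Theorem 2). The first criterion is tested on each objective separately. The second is tested on $n+1$ objectives at a time, where $n$ is the number of controls, and this number is sharp.
- If the nonsmooth parts are piecewise affine and the control set is a polytope, an invertible Lipschitz feedback succeeds whenever any representation does (Theorem 3).
- Every individual scalar problem that has a solution has a representation in which the principle is sufficient. There is a problem with two objectives for which no representation, and no finite set of them, achieves this (Theorem 4).
- In autonomous problems, constancy of the Hamiltonian restores sufficiency if the state or the control is scalar and almost nowhere stationary (Theorem 5).

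The problem is

$$(P):\quad\begin{aligned}&\text{minimize: } \mathcal F(x,u):=(\mathcal F_1(x,u),\dots,\mathcal F_k(x,u))\\ &\text{subject to: } \dot x=A(t)x+B(t)u+b(t),\quad u(t)\in U\ \text{ a.e.},\quad x(0)\in D,\end{aligned}$$

where $x\in AC([0,1],R^m)$, $u\in L^\infty([0,1],R^n)$ and

$$\mathcal F_i(x,u):=\int_0^1\big(F_i(x,u)+\langle c_i(t),(x,u)\rangle\big)dt+f_i(x(1)),\qquad i\in I:=\{1,\dots,k\}.$$

Two assumptions are in force throughout.

(A1): Each $F_i:R^m\times R^n\to R$ is convex, and $U$ is nonempty, closed and convex.

(A2): $A,B,b,c_i$ are bounded and measurable, each $f_i:R^m\to R$ is convex, and $D$ is nonempty, closed and convex.

We write $z=(x,u)$. An admissible process $z_*$ is weakly efficient if no admissible $z$ satisfies $\mathcal F(z)\ll\mathcal F(z_*)$. The symbol $\partial$ denotes the Clarke gradient, $N$ and $T$ denote normal and tangent cones, and $F'(z;h,v)$ is the one-sided derivative in the direction $(h,v)$. For $\lambda>0$ in $R^k$ put $F_\lambda:=\sum\lambda_iF_i$, and likewise for other families indexed by $I$. Let $\mathbf 1:=(1,\dots,1)$.

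The Hamiltonian is $H=\langle p,Ax+Bu+b\rangle-F_\lambda(z)-\langle c_\lambda,z\rangle$. Given $\lambda$ and $p\in AC([0,1],R^m)$, set

$$(\xi,\eta):=(\dot p+A^Tp,\ B^Tp)-c_\lambda. \tag{1}$$

The maximum principle [12, Theorem 1] consists of the transversality condition, the maximum condition and the adjoint inclusion. Here they read

$$p(0)\in N_D(x_*(0)),\qquad -p(1)\in\partial f_\lambda(x_*(1)), \tag{2}$$

$$\eta\in\partial_uF_\lambda(z_*)+N_U(u_*)\quad\text{a.e.}, \tag{3}$$

$$\xi\in\partial_xF_\lambda(z_*)\quad\text{a.e.} \tag{4}$$

The Euler–Lagrange inclusion is

$$(\xi,\eta)\in\partial F_\lambda(z_*)+\{0\}\times N_U(u_*)\quad\text{a.e.} \tag{5}$$

It implies (3) and (4). Solvability of (2) and (5) with $\lambda>0$ characterizes weak efficiency [12, Theorems 2 and 3]; if $U$ is unbounded, intersect it with a large ball.

**Definition 1:** An admissible process is an *extremal* if (2)–(4) hold for some $\lambda>0$ and $p$. It is a *false* extremal if, in addition, it is not weakly efficient.

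An example of the kind found in [9] is

$$\text{minimize }\int_0^1(|u-x|-x)\,dt,\qquad \dot x=u\in[-1,1],\quad x(0)=0. \tag{6}$$

The zero process is an extremal with $p=0$. In terms of $a=u-x$ the cost is $\int_0^1(|a|-(e^{1-t}-1)a)\,dt$. This is negative for small nonzero $a\ge0$ supported near $t=0$, so the extremal is false.

To cover general changes of the control variable we adapt the notion of a representation of a convex Hamiltonian [5], [10].

**Definition 2:** A *representation* $\mathcal R$ consists of a Borel subset $V$ of a Euclidean space and Borel maps $\varphi:[0,1]\times R^m\times V\to U$ and $L_i:[0,1]\times R^m\times V\to R$, locally Lipschitz in $x$, such that

- (i) $L_i(t,x,a)\ge F_i(x,\varphi(t,x,a))$ for all $i\in I$;
- (ii) every $(t,x,u)$ with $u\in U$ has a *label*, that is, a point $a\in V$ with $\varphi(t,x,a)=u$ and $L_i(t,x,a)=F_i(x,u)$ for all $i\in I$.

Replacing $u$ by $\varphi$ and $F_i$ by $L_i$ gives a problem with control $a$. It cannot improve on the costs of (P), and every process of (P) has a measurable label $a_*(\cdot)$ by the measurable selection theorem. Along such a label, the transversality and maximum conditions of the new problem are again (2) and (3). Its adjoint inclusion is

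$$\xi\in\partial_x\big[L_\lambda-\langle\eta,\varphi\rangle\big](t,x_*,a_*)\quad\text{a.e.} \tag{7}$$

We call $z_*$ an *$\mathcal R$-extremal* if (2), (3), (7) hold for some $\lambda>0$, some $p$ and some measurable label. Extremals correspond to $V=U$, $\varphi=a$, $L_i=F_i$. In the representations constructed below, a control value that is not a label violates the maximum condition, so nothing is lost by considering labels only.

**Definition 3:** Let $z=(x,u)\in R^m\times U$, $T:=T_U(u)$ and $h\in R^m$. A vector $v\in T\cap(-T)$ is a *lift* of $h$ for a convex function $F$ at $z$ if

$$F'(z;h,v+w)=F'(z;h,v)+F'(z;0,w)\quad\text{for all }w\in T.$$

The set of lifts for $F_i$ is denoted by $\Lambda_i(z,h)$.

Thus a lift is a velocity with which the corner of $F(x,\cdot)$ at $u$ travels, without changing shape, when $x$ moves with velocity $h$.

For $z\in R^m\times U$ and $\eta\in Q_\lambda(z):=\partial_uF_\lambda(z)+N_U(u)$, put

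$$C_\lambda(z,\eta):=\{\xi:(\xi,\eta)\in\partial F_\lambda(z)+\{0\}\times N_U(u)\},\qquad s_\lambda(z;\eta,h):=\max_{\xi\in C_\lambda(z,\eta)}\langle\xi,h\rangle.$$

The partial subdifferentials of a finite convex function are the projections of its subdifferential. Hence $C_\lambda(z,\eta)$ is a nonempty compact convex subset of $\partial_xF_\lambda(z)$. Moreover, for any label $a$ of $(t,z)$,

$$C_\lambda(z,\eta)\subset\partial_x\big[L_\lambda-\langle\eta,\varphi\rangle\big](t,x,a). \tag{8}$$

Indeed, if $\xi\in C_\lambda(z,\eta)$, then $z$ minimizes $F_\lambda-\langle(\xi,\eta),\cdot\rangle$ on $R^m\times U$, and so $x$ minimizes $L_\lambda-\langle\eta,\varphi\rangle-\langle\xi,\cdot\rangle$. In particular, a weakly efficient process is an $\mathcal R$-extremal for every $\mathcal R$. Only sufficiency is in question.

**Lemma 1:** *Let $z_*$ and $z$ be admissible. If (2) holds and*

$$F_\lambda(z)-F_\lambda(z_*)\ge\langle(\xi,\eta),z-z_*\rangle\quad\text{a.e.}, \tag{9}$$

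*then $\mathcal F_\lambda(z)\ge\mathcal F_\lambda(z_*)$. In particular, (2) and (5) imply weak efficiency.*

*Proof.* This is the usual computation. The right side of (9) equals $\frac d{dt}\langle p,x-x_*\rangle-\langle c_\lambda,z-z_*\rangle$. Integrate and use (2). Inclusion (5) gives (9) for every admissible $z$. □

**Lemma 2:** *Fix $\lambda>0$, $z$ and $h$, and write $Q=Q_\lambda(z)$, $s(\eta)=s_\lambda(z;\eta,h)$.*

- *(i) The function $s$ is concave, and $s(\eta)=\inf_{v\in T}\{F_\lambda'(z;h,v)-\langle\eta,v\rangle\}$ for $\eta\in Q$.*
- *(ii) A vector $v$ is a lift for $F_\lambda$ if and only if $s(\eta)+\langle\eta,v\rangle$ is constant on $Q$. The constant is then $F'_\lambda(z;h,v)$. Hence lifts exist if and only if $s$ is affine on $Q$, and they then form an affine subspace.*
- *(iii) The set of lifts for $F_\lambda$ is $\bigcap_{\lambda_i>0}\Lambda_i(z,h)$.*

*Proof.* Let $\gamma_h(v)$ be $F'_\lambda(z;h,v)$ for $v\in T$ and $+\infty$ otherwise. This is the support function of $\partial F_\lambda(z)+\{0\}\times N_U(u)$ at $(h,v)$, so

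$$\gamma_h(v)=\sup_{\eta\in Q}\{s(\eta)+\langle\eta,v\rangle\}.$$

That set is closed and convex, with bounded first projection. Therefore $-s$, extended by $+\infty$ off $Q$, is convex and lower semicontinuous, and it is the conjugate of $\gamma_h$. This proves (i).

By Definition 3, $v$ is a lift if and only if $\gamma_h(v+\cdot)=\alpha+\gamma_0$ for a real $\alpha$, and then $\alpha=\gamma_h(v)$. The conjugates of the two sides are $-s(\eta)-\langle\eta,v\rangle$ and $-\alpha$ on $Q$, and both are $+\infty$ elsewhere. This proves (ii).

Sublinearity gives $F_i'(z;h,v+w)\le F_i'(z;h,v)+F_i'(z;0,w)$. A positive combination of these inequalities is an equality exactly when each of them is. This proves (iii). □

**Lemma 3:** *Let $\mathcal R$ be a representation, let $z_0=(x_0,u_0)\in R^m\times U$, and let $a(t)$ be a measurable label of $(t,z_0)$. Put $E(t,\eta):=\partial_x[L_{\mathbf 1}-\langle\eta,\varphi\rangle](t,x_0,a(t))$. Suppose that for some $\eta_0\in Q_{\mathbf 1}(z_0)$ and $h_0\in R^m$,*

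$$\max_{\xi\in E(t,\eta_0)}\langle\xi,h_0\rangle>s_{\mathbf 1}(z_0;\eta_0,h_0) \tag{10}$$

*on a set of positive measure. Then, for any $A$ and $B$, there are data $b,c_i$, with $f_i=0$ and $D=R^m$, for which the constant process $z_0$ is a false $\mathcal R$-extremal with $\lambda=\mathbf 1$. If $U=R^n$ and $(A,B)$ is a constant controllable pair, one may take $D=\{x_0\}$.*

*Proof.* The map $E(\cdot,\eta_0)$ is measurable and compact-valued, so the maximum in (10) is attained by a measurable selection $\xi_0(t)$. By Lemma 2(i), there are $\delta>0$, a vector $v_0\in R_+(U-u_0)$, and a set $S$ of positive measure on which $\xi_0$ is bounded and

$$\langle(\xi_0(t),\eta_0),(h_0,v_0)\rangle>F'_{\mathbf 1}(z_0;h_0,v_0)+\delta.$$

Let $t_0\in(0,1)$ be a density point of $S$. Solve $\dot h=Ah+Bv_0$ with $h(t_0)=h_0$, and put $d(t):=(h(t),v_0)$. After intersecting $S$ with a small interval around $t_0$, we have

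$$\langle(\xi_0(t),\eta_0),d(t)\rangle>F'_{\mathbf 1}(z_0;d(t))\quad\text{on }S.$$

In the controllable case, change the control component of $d$ before this interval so that $h(0)=0$.

Put $\zeta:=(\xi_0,\eta_0)$ on $S$. Off $S$, select $\zeta(t)\in\partial F_{\mathbf 1}(z_0)$ measurably with $\langle\zeta,d\rangle=F'_{\mathbf 1}(z_0;d)$. Set

$$b:=-Ax_0-Bu_0,\qquad c_i:=-\zeta/k+\mu_id,\qquad\text{where }\textstyle\sum\mu_i=0.$$

For $p=0$ and $\lambda=\mathbf 1$, formula (1) gives $(\xi,\eta)=\zeta$. Thus $z_0$ is an $\mathcal R$-extremal, by the choice of $\xi_0$ on $S$ and by (8) elsewhere.

The process $z_0+\varepsilon d$ is admissible for small $\varepsilon>0$. The right derivatives of its $k$ costs at $\varepsilon=0$ have the sum $\int_0^1(F'_{\mathbf 1}(z_0;d)-\langle\zeta,d\rangle)\,dt<0$. Since $\int|d|^2>0$, the constants $\mu_i$ can be chosen to make these derivatives equal. They are then all negative. □

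**2. Sufficiency conditions.** In Theorems 1–3 we fix $F_1,\dots,F_k$, $U$, $A$ and $B$. We call a representation $\mathcal R$ *sufficient* if (P) has no false $\mathcal R$-extremal for any choice of $b,c_i,f_i,D$. The criteria will show that the answers do not depend on $A$ and $B$.

We begin with the given control variable. The "if" part of the next theorem is essentially folklore, and a related condition is used for coordinate descent in [13].

**Theorem 1:** *Problem (P) has no false extremal for any $b,c_i,f_i,D$ if and only if $0\in\Lambda_i(z,h)$ for all $i\in I$, $z\in R^m\times U$ and $h\in R^m$.*

*Proof.* Under this condition, Lemma 2 gives $s_\lambda(z;\eta,h)=F'_\lambda(z;h,0)$ for all $h$. Hence $C_\lambda(z,\eta)=\partial_xF_\lambda(z)$ for $\eta\in Q_\lambda(z)$. So (3) and (4) imply (5), and Lemma 1 applies.

If the condition fails at $(z_0,h_0)$, then $s_{\mathbf 1}(z_0;\cdot,h_0)$ is not constant. It is therefore somewhere smaller than its upper bound $F'_{\mathbf 1}(z_0;h_0,0)$. This is (10) for the identity representation, and Lemma 3 gives a false extremal. □

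**Theorem 2:** *The following statements are equivalent.*

- *(a) There is a sufficient representation.*
- *(b) $\bigcap_{i\in I}\Lambda_i(z,h)\neq\emptyset$ for all $z\in R^m\times U$ and $h\in R^m$.*
- *(c) Every subfamily of at most $n+1$ of the integrands has a sufficient representation.*

*In this case the representation can be chosen independent of $t$, $A$ and $B$. The number $n+1$ cannot be lowered.*

*Proof.* [(a) implies (b)] Suppose that (b) fails at $(z_0,h_0)$. By Lemma 2, the concave function $s:=s_{\mathbf 1}(z_0;\cdot,h_0)$ is not affine. So there are $\eta_1,\eta_2\in Q_{\mathbf 1}(z_0)$ and $\theta\in(0,1)$ with

$$s(\theta\eta_1+(1-\theta)\eta_2)>\theta s(\eta_1)+(1-\theta)s(\eta_2).$$

Take any representation and a measurable label of $(t,z_0)$. Put $e(t,\eta):=\max_{\xi\in E(t,\eta)}\langle\xi,h_0\rangle$. This Clarke directional derivative is an upper limit of affine functions of $\eta$, so it is *convex* in $\eta$. By (8), $e(t,\cdot)\ge s$. Consequently

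$$\theta e(t,\eta_1)+(1-\theta)e(t,\eta_2)>\theta s(\eta_1)+(1-\theta)s(\eta_2)\quad\text{for a.e. }t.$$

Hence (10) holds on a set of positive measure for $\eta_1$ or for $\eta_2$. By Lemma 3 the representation is not sufficient.

[(b) implies (a)] Let $K_z(h)$ be the common lift of least norm. By Lemma 2(ii), it is the unique vector in the span of $Q_{\mathbf 1}(z)-Q_{\mathbf 1}(z)$ such that

$$\langle\eta-\eta',K_z(h)\rangle=s_{\mathbf 1}(z;\eta',h)-s_{\mathbf 1}(z;\eta,h)\quad\text{for }\eta,\eta'\in Q_{\mathbf 1}(z).$$

The right side is a difference of support functions of compact sets. So $K_z$ is positively homogeneous and Lipschitz. The map $(z,h)\mapsto K_z(h)$ is Borel because its graph is Borel. Indeed, membership in the span is a $\sigma$-compact relation, and Definition 3 need only be tested on $w=j(u'-u)$, with $j$ a positive integer and $u'$ in a countable dense subset of $U$.

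For a continuous function $\rho\ge0$ on $R^m$ with $\rho(h)=o(|h|)$, define

$$\hat\rho(h):=\int_0^{2|h|}\ \sup_{0<|h'|\le\tau}\frac{\rho(h')}{|h'|}\,d\tau.$$

Then $\hat\rho\ge\rho$, and $\hat\rho$ is locally Lipschitz. It is also *flat*, by which we mean that it vanishes at $0$ and its Lipschitz rank on $\{|h|\le\varepsilon\}$ tends to $0$ with $\varepsilon$. Adding a flat function does not change a Clarke gradient at $0$.

Fix $u^\circ\in U$ and $\delta>0$ such that $U$ contains all points of its affine hull within distance $\delta$ of $u^\circ$. Let $V:=R^m\times U$. For $a=(y,w)\in V$ and $x\in R^m$, put $h:=x-y$ and

$$\rho_1(h):=\operatorname{dist}(w+K_a(h),U),\qquad \varphi(x,a):=\frac{\delta\,(w+K_a(h))+\hat\rho_1(h)\,u^\circ}{\delta+\hat\rho_1(h)}.$$

Since $K_a(h)\in T_U(w)$, we have $\rho_1(h)=o(|h|)$. The point $w+K_a(h)$ lies in the affine hull of $U$, within distance $\hat\rho_1(h)$ of $U$. The choice of $\delta$ therefore gives $\varphi(x,a)\in U$. The difference $\varphi-w-K_a(h)$ is flat. Next put

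$$\rho_2(h):=\max_{i\in I}\big|F_i(x,\varphi(x,a))-F_i(a)-F_i'(a;h,K_a(h))\big|=o(|h|),$$

$$L_i(x,a):=F_i(a)+F_i'(a;h,K_a(h))+\hat\rho_2(h)+|h|^2.$$

These maps form a representation, in which the only label of $(t,z)$ is $a=z$.

Let $\lambda>0$ and $\eta\in Q_\lambda(a)$. Up to a constant and a flat function, $L_\lambda-\langle\eta,\varphi\rangle$ equals

$$F'_\lambda(a;h,K_a(h))-\langle\eta,K_a(h)\rangle=s_\lambda(a;\eta,h),$$

where we used Lemma 2(ii), (iii). This is the support function of $C_\lambda(a,\eta)$, so its Clarke gradient at $h=0$ is $C_\lambda(a,\eta)$. Thus (3) and (7) imply (5), and Lemma 1 gives (a).

[(b) is equivalent to (c)] The sets $\Lambda_i(z,h)$ are convex subsets of $R^n$. Apply Helly's theorem, together with the equivalence of (a) and (b) for subfamilies.

For sharpness take $m=1$, $U=R^n$, and

$$F_i=|u_i|\quad(i\le n),\qquad F_{n+1}=|u_1+\dots+u_n-x|.$$

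At every point, $\Lambda_i$ contains the hyperplane $\{v_i=0\}$ for $i\le n$, and $\Lambda_{n+1}$ contains $\{\sum v_i=h\}$. At $z=0$ these inclusions are equalities. Any $n$ of the hyperplanes meet, but all $n+1$ do not when $h\ne0$. □

The representation just constructed has redundant controls, and its Lipschitz rank depends on $a$. Both features can be avoided under the following assumption.

(A3): $U$ is a polytope and $F_i=S_i+P_i$, where $S_i$ is convex and $C^1$, and $P_i$ is a maximum of finitely many affine functions.

**Theorem 3:** *Assume (A3).*

- *(i) The condition of Theorem 1 holds if and only if each $P_i$ is, on $R^m\times U$, the sum of a function of $x$ and a function of $u$.*
- *(ii) The conditions of Theorem 2 hold if and only if there is a Lipschitz map $\varphi:R^m\times U\to U$ such that each $\varphi(x,\cdot)$ is a homeomorphism of $U$ and the representation with $L_i=F_i(x,\varphi(x,a))$ is sufficient.*

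*Proof.* The terms $S_i$ do not affect lifts. They can also be replaced by their linearizations at $z$ on both sides of (8), because the remainders are flat. It is therefore enough to treat $S_i=0$ and, in (ii), to construct $\varphi$ giving equality in (8).

Near $z$, the function $P_\lambda$ plus the indicator of $R^m\times U$ coincides with its first-order expansion. So, if $v$ is a lift of $h$ for $P_\lambda$ at $z$, Definition 3 gives

$$Q_\lambda(x+h,u+v)=Q_\lambda(x,u)\quad\text{whenever }(h,v)\text{ is small enough}. \tag{11}$$

(i) If $0$ is always a lift, then by (11) the subdifferential of $P_i(x,\cdot)$ restricted to $U$ is locally constant in $x$, hence independent of $x$. These restrictions therefore differ by constants. The converse is immediate.

(ii) The "if" part is clear, so assume (b). Put

$$\mathcal H(x,\eta):=\max_{u\in U}\{\langle\eta,u\rangle-P_{\mathbf 1}(x,u)\}.$$

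We use the standard duality between the faces of a polyhedron and its normal fan [14]. For fixed $x$, the sets $Q_{\mathbf 1}(x,u)$, $u\in U$, are the cells of the polyhedral complex $\mathcal Q(x)$ formed by the maximal regions of affinity of $\mathcal H(x,\cdot)$ and their faces. The polytopes

$$M_Q(x):=\{u\in U:Q\subset Q_{\mathbf 1}(x,u)\},\qquad Q\in\mathcal Q(x),$$

subdivide $U$, with the reversed face relation. On the relative interior of $M_Q(x)$ we have $Q_{\mathbf 1}(x,u)=Q$.

We claim that $\mathcal Q(x)$ does not depend on $x$. For $Q\in\mathcal Q(x_0)$, consider the set of those $x$ for which $Q$ lies in a cell of $\mathcal Q(x)$. It is closed, since $U$ is compact and $Q_{\mathbf 1}$ has closed graph. It is open by (11) with $v=K_z(h)$. Hence it is $R^m$. Interchanging $x$ and $x_0$, we see that the two complexes have the same maximal cells. This proves the claim.

The vertices of the subdivision of $U$ are the slopes of $\mathcal H(x,\cdot)$ on these fixed $n$-dimensional cells. They are Lipschitz in $x$, because each $\mathcal H(\cdot,\eta)$ is. Let $m_Q(x)$ be the mean of the vertices of $M_Q(x)$. Write $a\in U$ as $\sum_Q\beta_Q(a)m_Q(0)$, using its coordinates in the barycentric subdivision at $x=0$, and set

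$$\varphi(x,a):=\sum_Q\beta_Q(a)\,m_Q(x).$$

This map is Lipschitz. Each $\varphi(x,\cdot)$ is a simplicial homeomorphism of $U$ taking the relative interior of $M_Q(0)$ onto that of $M_Q(x)$. Hence $Q_{\mathbf 1}(x,\varphi(x,a))$ is independent of $x$.

Let $z=(x,\varphi(x,a))$ and $z'=(x',\varphi(x',a))$, with $x'$ near $x$. The normal cones of $U$ at the two controls agree, since each is the recession cone of $Q_{\mathbf 1}(z)$. So the tangent cones are the same cone $T$. Also $\partial P_i(z')\subset\partial P_i(z)$, whence

$$P_i'(z';0,w)\le P_i'(z;0,w)\quad\text{for }i\in I.$$

For $w\in T$ the sums over $i$ agree, so each of these inequalities is an equality. Thus $Q_\lambda(z')=Q_\lambda(z)$ for every $\lambda>0$.

It follows that, for $\eta\in Q_\lambda(z)$ and $x'$ near $x$,

$$P_\lambda(x',\varphi(x',a))-\langle\eta,\varphi(x',a)\rangle=\min_{u\in U}\{P_\lambda(x',u)-\langle\eta,u\rangle\}.$$

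The right side is convex in $x'$, with subdifferential $C_\lambda(z,\eta)$ at $x$. So (8) is an equality, and Lemma 1 completes the proof. □

For instance, $F=\max\{|x-1|+u,\ |x+1|-u\}$ with $U=[-2,2]$ satisfies (ii) but not (i). Its corner in $u$ follows the broken line $u=\frac12(|x+1|-|x-1|)$.

We now fix all the data of (P) and allow the representation to depend on them. Here scalar and vector problems behave differently.

**Theorem 4:**

- *(i) If $k=1$ and (P) has an optimal process, then there is a representation $\mathcal R$ for which every $\mathcal R$-extremal of (P) is optimal.*
- *(ii) There is a problem (P) with $k=2$, $m=1$, $n=2$ and compact $D$, satisfying (A3), which has admissible processes $z_\theta$, $0<\theta\le1/40$, with the following properties. No $z_\theta$ is weakly efficient, but for every representation $\mathcal R$ all $z_\theta$ with sufficiently small $\theta$ are $\mathcal R$-extremals. In particular, any finitely many representations have a common false extremal.*

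*Proof.* (i) Write $F=F_1$. Let $\bar z=(\bar x,\bar u)$ be optimal, with $\bar u$ Borel and everywhere in $U$. Take $V:=R^m\times U$. For $a=(y,w)$, put

$$d:=\bar x(t)-y,\qquad v:=\bar u(t)-w,\qquad \Delta:=F(\bar z(t))-F(a).$$

If $d=0$, set $\varphi:=w$ and $L:=F(x,w)+|x-y|^2$.

If $d\ne0$, write $x-y=\tau d+h^\perp$ with $h^\perp\perp d$. Let $\tau^\pm:=\max\{\pm\tau,0\}$ and $\bar\tau:=\min\{\tau^+,1\}$. Let $\ell$ be the Lipschitz rank of $F$ on the unit ball about $a$, and let $M:=\ell(1+|d|+|v|)+|\Delta|$. Set

$$\varphi:=w+\bar\tau v,\qquad L:=\max\big\{F(x,\varphi),\ F(a)+\bar\tau\Delta+M(\tau^-+|h^\perp|)\big\}+|x-y|^2.$$

This is a representation, and the only label of $(t,z)$ is $a=z$.

Suppose that $d\neq0$. By convexity, $F(y+\bar\tau d,\varphi)\le F(a)+\bar\tau\Delta$. So, for $x$ near $y$, the maximum defining $L$ is attained by its second entry. There

$$L-\langle\eta,\varphi\rangle=\text{const}+\alpha\tau^++M\tau^-+M|h^\perp|+|x-y|^2,\qquad\alpha:=\Delta-\langle\eta,v\rangle.$$

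If $\eta\in\partial_uF(a)+N_U(w)$, then $\langle\eta,v\rangle\le\ell|v|$, and so $\alpha\ge-M$. The displayed function is therefore convex, with derivative $\alpha$ at $y$ in the direction $d$. Every element $\xi$ of its subdifferential at $y$ thus satisfies

$$\langle\xi,d\rangle+\langle\eta,v\rangle\le\Delta.$$

When $d=0$, this inequality follows from the condition on $\eta$ alone. So every $\mathcal R$-extremal $z_*$, normalized by $\lambda=1$, satisfies (9) with $z=\bar z$. By Lemma 1 it is optimal.

(ii) Take $\dot x=u_1$, $U=[-1,1]^2$, $D=[-1,1]$, $f_i=0$, and

$$F_1=(u_1-x)^++u_2^2,\qquad F_2=(-u_1-x)^++u_2^2.$$

With $r(t):=(4t-1)/40$, the linear terms are as follows.

| | $0\le t\le 1/2$ | $1/2<t\le1$ |
|---|---|---|
| $\langle c_1,z\rangle$ | $\lvert r\rvert x+(r-1)u_1$ | $-2u_2$ |
| $\langle c_2,z\rangle$ | $\lvert r\rvert x+(r+1)u_1$ | $2u_2$ |

The process $z_\theta$ has $x=u_1=0$ throughout, $u_2=0$ on $[0,1/2]$, and $u_2=\theta$ afterwards. We use the weights $\lambda=(\frac{1+\theta}2,\frac{1-\theta}2)$. The idea is that the feedback needed to reject $z_\theta$ on $[0,1/2]$ depends on $\theta$, while all the $z_\theta$ coincide there.

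For a measurable $\sigma:[0,1/2]\to[-1,1]$, define

$$h(t):=\exp\int_0^t\sigma,\qquad g:=|r|+(r-\theta)\sigma,$$

$$J(\sigma,\theta):=\int_0^{1/2}hg\,dt=\int_0^{1/2}h\,(|r|+r\sigma)\,dt-\theta\,\big(h(1/2)-1\big). \tag{12}$$

[$z_\theta$ is not weakly efficient] Let $\sigma=1$ before time $1/4+\tau$ and $\sigma=-1$ after it. Then $J=O(\tau^2)-\theta(e^{2\tau}-1)<0$ for small $\tau>0$. Consider the process with $(x,u_1,u_2)=\varepsilon(h,\sigma h,0)$ on $[0,1/2]$, and with $u_1=0$, $u_2=\theta+\varepsilon\mu$ afterwards. It is admissible for small $\varepsilon>0$, and the positive parts in $F_1$ and $F_2$ vanish along it.

The derivatives of its two costs at $\varepsilon=0$ have the form $\alpha_1-(1-\theta)\mu$ and $\alpha_2+(1+\theta)\mu$, with $\alpha_1,\alpha_2$ independent of $\mu$. Their $\lambda$-weighted mean is $J$. Choose $\mu$ to make them equal. Both are then negative.

[$z_\theta$ is an $\mathcal R$-extremal] Let $\mathcal R$ be given. On $[0,1/2]$ choose a measurable label $a(t)$ of $(t,0)$, the same for all $\theta$. Put

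$$K(t):=\limsup_{x\downarrow0}\varphi_1(t,x,a(t))/x,$$

and let $\sigma(t)$ be the point of $[-1,1]$ nearest to $K(t)$. The last integral in (12) is nonnegative. If it vanishes, then $\sigma=-\operatorname{sign}r$ a.e., and so $h(1/2)=1$. In either case $J(\sigma,\theta)\ge0$ for all small $\theta>0$. Fix such a $\theta$ and set

$$\delta:=J\Big/\int_0^{1/2}h\,dt,\qquad p(t):=\frac1{h(t)}\int_0^th\,(g-\delta)\quad\text{for }t\le1/2.$$

Then $p(0)=p(1/2)=0$. Extend $p$ by zero, so that (2) holds. On $(1/2,1]$ we have $(\xi,\eta)=(0,0,2\theta)\in\partial F_\lambda(z_\theta)$. By (8), conditions (3) and (7) hold there with any label.

On $[0,1/2]$, formula (1) gives

$$\eta_1=p-r+\theta,\qquad\eta_2=0,\qquad\xi=-\eta_1\sigma-\delta.$$

Here $|g|\le3/40$ and $0\le\delta\le3/40$, so $|p|\le\frac6{40}(e^{1/2}-1)<\frac1{10}$. Hence

$$|\eta_1|\le 3/20,\qquad -1/4\le\xi\le-\eta_1\sigma.$$

Since $\lambda_1,\lambda_2>2/5$ and $\partial_uF_\lambda(0)=[-\lambda_2,\lambda_1]\times\{0\}$, condition (3) holds.

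The right side of (7) is an interval. By Definition 2(i), its upper endpoint is at least

$$\lambda_1(K-1)^++\lambda_2(-K-1)^+-\eta_1K\ \ge\ -\eta_1\sigma.$$

On the other hand,

$$\partial F_\lambda(0)=\{(-\alpha-\beta,\ \alpha-\beta,\ 0):0\le\alpha\le\lambda_1,\ 0\le\beta\le\lambda_2\}$$

contains $(-\frac45+|\eta_1|,\eta_1,0)$. By (8), the lower endpoint is less than $-1/4$. Thus (7) holds. □

Finally we return to the given control variable. For autonomous problems, Pontryagin's principle has one more conclusion, the constancy of the Hamiltonian, which is not among (2)–(4). Write $H[t]$ for the value of $H$ along $(z_*,p,\lambda)$. Part (i) below is known for convex problems [11]; its short proof is included because it shares a formula with (ii).

**Theorem 5:** *Let $A,B,b,c_i$ be constant, and let $z_*$ be an extremal with multipliers $(\lambda,p)$.*

- *(i) If (5) holds, then $H[t]$ is a.e. constant.*
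- *(ii) Suppose that $H[t]$ is a.e. constant. Suppose also that either $m=1$ and $\dot x_*\ne0$ a.e., or $n=1$ and the set where $u_*$ has approximate derivative $0$ is null. Then (5) holds, and $z_*$ is weakly efficient.*

*Proof.* The arcs $x_*$ and $p$ are Lipschitz. Discard a null set, so that at all remaining times they are differentiable and all the assumed relations hold. Let $\Delta$ denote the increment from $t$ to $t'$. Direct calculation gives

$$\Delta H=\rho+\langle(\xi(t),\eta(t)),\Delta z_*\rangle-\Delta F_\lambda(z_*),\qquad \rho:=\langle\Delta p,\dot x_*(t')\rangle-\langle\dot p(t),\Delta x_*\rangle. \tag{13}$$

We have $\rho=O(|t'-t|)$ uniformly. By Lusin's theorem, almost all remaining times lie in countably many compact sets $\Sigma$ of such times on which $u_*$ is continuous. As $t'\to t$ within one $\Sigma$, we have $\rho=o(|t'-t|)$.

(i) By (5) and (13), $\Delta H\le\rho$. Interchanging $t$ and $t'$ shows that $H[\cdot]$ agrees a.e. with a Lipschitz function. The derivative of this function vanishes at almost every density point of each $\Sigma$.

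(ii) Now $\Delta H=0$. For any $(\xi',\eta')\in\partial F_\lambda(z_*(t))+\{0\}\times N_U(u_*(t))$, the subgradient inequality and (13) give

$$\langle\xi(t)-\xi',\Delta x_*\rangle+\langle\eta(t)-\eta',\Delta u_*\rangle\ge-o(|t'-t|)\quad\text{as }t'\to t\text{ in }\Sigma. \tag{14}$$

Let $m=1$. By (3) we can take $\eta'=\eta(t)$. At a density point of $\Sigma$, both signs of $t'-t$ occur in (14), so $(\xi(t)-\xi')\dot x_*(t)=0$. Hence $\xi(t)=\xi'$, which is (5).

Let $n=1$. By (4) we can take $\xi'=\xi(t)$. If (5) fails at $t$, then $\eta'\ne\eta(t)$. So (14) gives, for one of the two signs,

$$\liminf_{t'\to t,\ t'\in\Sigma}\ \pm\Delta u_*/|t'-t|\ \ge0. \tag{15}$$

Such a point $t$ lies in one of the closed sets

$$\Sigma_j^\pm:=\{t\in\Sigma:\ \pm\Delta u_*\ge-|t'-t|\text{ for all }t'\in\Sigma\text{ with }|t'-t|<1/j\}.$$

By symmetry in $t$ and $t'$, the function $u_*$ is locally Lipschitz on $\Sigma_j^\pm$. It therefore has an approximate derivative at almost every point of this set. Where (15) holds, this derivative is $0$. By hypothesis, (5) fails only on a null set. Lemma 1 gives weak efficiency in both cases. □

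Neither restriction in (ii) can be dropped. The false extremal of (6) has $m=n=1$ and $H=0$, but it is stationary. Now add to (6) a second state with $\dot x_2=u_2\in[-3,3]$, $x_2(0)=1$ and running cost $(u_2-x_2)^2$. Then $x_*=u_*=(0,e^t)$ is a false extremal with $p=0$ and $H=0$, although $\dot x_*$ and $\dot u_*$ never vanish.

**Remark.** The integral inequality constraints of [12] were omitted to simplify the notation. If their integrands have the same form as the cost integrands and are counted among the $F_i$, the positive parts of Theorems 1–3 still turn the maximum principle into (5), with the same multipliers. The sufficiency argument of [12, Theorem 3] then applies whenever the weights of the objectives are not all zero. The representation in Theorem 4(i) is built from an optimal process. It shows that a single solvable scalar problem presents no obstruction, but it is not a method for solving that problem.
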